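\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ini}{\operatorname{in}}
\newcommand{\spn}{\operatorname{span}}

\title{\LARGE\bf The Gap between Convexity and SOS-Convexity\\ along an Arbitrary Closed Set of Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a nonempty closed set of directions in $\R^n$. A form is $X$-convex if it is convex on every line with direction in $X$. It is $X$-sos-convex if its second derivative in these directions agrees with a sum of squares. Ordinary, separate and rank-one convexity are special cases of $X$-convexity. We determine all triples $(n,d,X)$, with $d$ even, for which the two notions coincide for forms of degree $d$. They coincide if and only if $X$ is the real locus of a totally real small variety and its dimension is below an explicit threshold $\kappa(n,d)\in\{0,1,2,\infty\}$. It follows that being a Hessian closes a gap between nonnegativity and sums of squares for exactly one triple, the one given by convex ternary quartics.

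\noindent For semialgebraic $X$, we show that the same threshold decides whether some semidefinite program, of any size, certifies the $X$-convexity of all convex forms. For algebraic $X$ and $d\ge4$, it also decides whether the $X$-convex forms are a spectrahedral shadow. In particular, neither the rank-one convex nor the quasiconvex forms of even degree $d\ge4$ on $2\times2$ matrices have a semidefinite description. Our proofs take as inputs the two minimal examples of Ahmadi and Parrilo, the known case of convex ternary quartics, and the known classification for quadratic forms on varieties.
\end{abstract}

\section{Introduction}

\subsection{Three classification theorems}

Hilbert~\cite{Hilbert} proved that all nonnegative forms in $n$ variables of even degree $d$ are sums of squares (sos) precisely when
\begin{equation}\label{eq:hilbert}
n\le2,\qquad\text{or}\qquad d=2,\qquad\text{or}\qquad (n,d)=(3,4).
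\end{equation}
Blekherman, Smith and Velasco~\cite{BSV} found the geometry behind this list. On an irreducible projective variety with dense real points, all nonnegative quadratic forms are sos precisely when the variety has minimal degree. Blekherman, Sinn and Velasco~\cite{BSiV} extended this to reducible varieties.

The third classification concerns convexity. Following Helton and Nie~\cite{HN}, a polynomial is called sos-convex if its Hessian is a sum of squares. Ahmadi and Parrilo~\cite{AP} showed that all convex forms are sos-convex precisely in the cases~\eqref{eq:hilbert}. The case $(3,4)$ was proved in their joint work with Blekherman~\cite{ABP}. They asked whether the agreement with Hilbert's list has a common cause. Their theorem is not an instance of~\cite{BSV}, since Hessians form a proper subspace of the polynomial matrices, and restricting to a subspace can close the gap between nonnegativity and sums of squares.

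\subsection{Convexity along a set of directions}

Many problems call for convexity in some directions only. An objective may be convex in its decision variables but not in its parameters, or convex in each of several blocks of variables. In the calculus of variations, the Legendre--Hadamard condition asks that a function of a matrix be convex in the directions of rank one~\cite{Dac}. All of these are instances of convexity along a set of directions; see~\cite{MP}.

Each such notion has a natural sos relaxation. For quadratic forms and rank-one directions, the relaxation goes back to Terpstra~\cite{Ter}. It is exact for matrices with two rows, and it fails for $3\times3$ matrices~\cite{Ter,Choi}. In higher degree, sos conditions have recently been proposed for rank-one convexity~\cite{Gam} and for polyconvexity~\cite{FHKMW}.

We ask when the sos relaxation is exact, and whether a different semidefinite program can succeed when it is not. The second question belongs to a line of work begun by Scheiderer~\cite{Sch1}, who showed that the nonnegative forms have no semidefinite description outside the cases~\eqref{eq:hilbert}. Fawzi~\cite{Faw} proved a similar result for separable quantum states.

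\subsection{Contributions and organization of the paper}

Both answers are governed by the following threshold.
\begin{equation}\label{eq:kappa}
\begin{array}{c|cccc}
\kappa(n,d) & d=2 & d=4 & d=6 & d\ge8\\ \hline
n\le2 & \infty & \infty & \infty & \infty\\
n=3 & \infty & \infty & 1 & 0\\
n\ge4 & \infty & 2 & 0 & 0
\end{array}
\end{equation}
Theorem~\ref{thm:sos} covers every nonempty closed set $X$ of directions and every even degree. It says that the sos relaxation is exact if and only if $X$ is small (Definition~\ref{def:small}) and its projective dimension is less than $\kappa(n,d)$. Each of the three classifications above is a special case. Taking $X$ to be a point gives Hilbert's theorem in degree $d-2$. Taking $d=2$ gives~\cite{BSV,BSiV}, and taking all directions gives~\cite{AP}.

Theorem~\ref{thm:sdp} treats general semidefinite programs. For semialgebraic $X$, a spectrahedral shadow fits between the convex and the $X$-convex forms if and only if $\dim X<\kappa(n,d)$. Thus a different semidefinite program can remove the smallness condition, but none can remove the condition on the dimension.

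These theorems build on the earlier classifications and do not reprove them. Section~\ref{sec:prelim} states what we use. Section~\ref{sec:uniform} shows how a semidefinite certificate for a whole family of convex polynomials can be turned into an sos certificate. Section~\ref{sec:constructions} constructs forms with prescribed second derivatives, and semidefinite programs for curves of directions. The main theorems and their consequences are in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} describes what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Background on directional convexity}

Throughout, $d$ is a positive even integer and $\PP^{n-1}$ is real projective space. A \emph{set of directions} is a nonempty closed set $X\subseteq\PP^{n-1}$. We write $y\in X$ when the nonzero vector $y$ represents a point of $X$. Dimensions are projective, so a single direction has dimension zero. For a polynomial $p$, put
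\[
h_p(x,y)=y^T\nabla^2p(x)\,y .
\]
For an affine map $\alpha(x)=Gx+c$, the chain rule gives
\begin{equation}\label{eq:chain}
h_{p\circ\alpha}(x,y)=h_p(\alpha(x),Gy).
\end{equation}

\begin{definition}
A form $p$ of degree $d$ is \emph{$X$-convex} if $h_p(x,y)\ge0$ for all $x\in\R^n$ and $y\in X$. It is \emph{$X$-sos-convex} if $h_p(x,y)=\sum_iq_i(x,y)^2$ for all $x\in\R^n$ and $y\in X$, where each $q_i$ is homogeneous of degree $d/2-1$ in $x$ and linear in $y$.
\end{definition}

We denote these two cones by $C^X_{n,d}$ and $\Sigma C^X_{n,d}$, and drop the superscript when $X=\PP^{n-1}$. For polynomials of degree at most $d$ we use the same definitions, with $q_i$ of degree at most $d/2-1$ in $x$.

A \emph{spectrahedral shadow}, or simply a \emph{shadow}, is an affine image of the solution set of a linear matrix inequality. Finite intersections, linear images and linear preimages of shadows are shadows. Writing sums of squares by means of Gram matrices shows that $\Sigma C^X_{n,d}$ is always a shadow.

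\subsection{Background on sums of squares}

Besides Hilbert's theorem, we need the following results.

\begin{theorem}[see~\cite{CLR}]\label{thm:biform}
Let $A(u,v)$ be a symmetric matrix whose entries are binary forms of a common degree. If $A(u,v)\succeq0$ for all real $u,v$, then $z^TA(u,v)z$ is sos in $(u,v,z)$.
\end{theorem}

\begin{theorem}[\cite{ABP}]\label{thm:ABP}
$\Sigma C_{3,4}=C_{3,4}$.
\end{theorem}

\begin{theorem}[\cite{AP}]\label{thm:AP}
For $(k,d)=(2,6)$ and for $(k,d)=(3,4)$, there is a convex form $F$ of degree $d$ in $k+1$ variables such that the polynomial $F(z,1)$, $z\in\R^k$, is not sos-convex.
\end{theorem}

These are the examples in the proofs of Theorems 5.8 and 5.9 of~\cite{AP}, the first after a linear change of coordinates.

\subsection{Background on small varieties}

An irreducible complex projective variety has \emph{minimal degree} if its degree is one more than its codimension in its linear span. Linear spaces, rational normal curves and the Veronese surface have minimal degree. So does the Segre product of a rational normal curve with a linear space, which is a rational normal scroll. Every curve of minimal degree is a rational normal curve, where lines are included.

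\begin{definition}\label{def:small}
A complex projective variety $V$ is \emph{small} if its irreducible components have minimal degree and can be ordered $V_1,\dots,V_s$ so that
\begin{equation}\label{eq:join}
(V_1\cup\dots\cup V_i)\cap V_{i+1}=\spn(V_1\cup\dots\cup V_i)\cap\spn(V_{i+1}),\qquad 1\le i<s.
\end{equation}
A set of directions $X$ is \emph{small} if its Zariski closure $V$ is small and $X=V(\R)$.
\end{definition}

For example, a finite set is small exactly when its points are linearly independent. By~\cite{EGHP}, the small varieties are the $2$-regular ones, so the result of~\cite{BSiV} reads as follows.

\begin{theorem}[\cite{BSV,BSiV}]\label{thm:BSV}
Let $V$ be a projective variety, possibly reducible, whose real points are Zariski dense. Every quadratic form that is nonnegative on $V(\R)$ agrees there with a positive semidefinite quadratic form if and only if $V$ is small.
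\end{theorem}

We need a version for closed sets.

\begin{lemma}\label{lem:notsmall}
If a set of directions $X$ is not small, then some quadratic form is strictly positive on $X$ and agrees on $X$ with no positive semidefinite form.
\end{lemma}

\begin{proof}
Let $V$ be the Zariski closure of $X$. We first find a form $A$ that is nonnegative on $X$ and agrees there with no positive semidefinite form. If $X=V(\R)$, Theorem~\ref{thm:BSV} provides one. Otherwise take a unit vector $z\in V(\R)\setminus X$. Since $X$ is closed, $A(y)=(1-\epsilon)\|y\|^2-(z^Ty)^2$ is nonnegative on $X$ for small $\epsilon>0$. A form that agrees with $A$ on $X$ also agrees with it on $V$, and so is negative at $z$.

No nonzero positive semidefinite form on $\spn X$ vanishes on $X$. Hence the restrictions to $X$ of positive semidefinite forms make up a closed cone. For small $\delta>0$, the form $A+\delta\|y\|^2$ therefore has both required properties.
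\end{proof}

\section{Families that are uniformly sums of squares}\label{sec:uniform}

For a vector space $U$ of real functions on a set $\Omega$, let $\Sigma U^2$ be the set of sums of squares of elements of $U$. A family of functions on $\Omega$ is \emph{uniformly sos} if it lies in $\Sigma U^2$ for some finite-dimensional $U$. No regularity is asked of the functions in $U$.

The first lemma is a form of the criteria of Gouveia, Parrilo and Thomas~\cite{GPT}, Scheiderer~\cite{Sch1} and Fawzi~\cite{Faw}.

\begin{lemma}\label{lem:criterion}
Let $E$ be a finite-dimensional space of semialgebraic functions on a semialgebraic set $\Omega$, and let $\mathcal F\subseteq E$ be nonempty. The following are equivalent.

\textbf{(a)} $\mathcal F$ lies in a shadow in $E$ that consists of nonnegative functions.

\textbf{(b)} $\mathcal F$ is uniformly sos.

\textbf{(c)} $\mathcal F\subseteq\Sigma U^2$ for a finite-dimensional space $U$ of semialgebraic functions.
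\end{lemma}

\begin{proof}
Clearly (c) implies (b). If (b) holds, then $E\cap\Sigma U^2$ is a shadow as in (a).

Assume (a), and write the shadow as $\{\pi(s):M(s)\succeq0\}$ with $\pi$ and $M$ affine. Restrict $s$ to the affine hull of the feasible set and remove the common kernel of the matrices $M(s)$. We may then assume that $M(s)\succ0$ for some $s$. For each $\omega\in\Omega$, the affine function $s\mapsto\pi(s)(\omega)$ is nonnegative on the feasible set. Semidefinite duality gives $c(\omega)\ge0$ and $Z(\omega)\succeq0$ with
\[
\pi(s)(\omega)=c(\omega)+\operatorname{tr}\big(Z(\omega)M(s)\big)\quad\text{for all }s.
\]
By semialgebraic choice, $c$ and $Z$ can be taken semialgebraic. For feasible $s$, the trace is the squared Frobenius norm of $M(s)^{1/2}Z(\omega)^{1/2}$. Thus (c) holds with $U$ spanned by $\sqrt c$ and the entries of $Z^{1/2}$.
\end{proof}

The next lemma extends to infinite matrices the semicontinuity of positive semidefinite rank~\cite{FGPRT}.

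\begin{lemma}\label{lem:limit}
Let $U_1,U_2,\dots$ be spaces of functions on $\Omega$, each of dimension at most $r$. For each $\lambda$ in an index set, suppose that $f_{j,\lambda}\in\Sigma U_j^2$ and that $f_{j,\lambda}\to f_\lambda$ pointwise as $j\to\infty$. Then the family $\{f_\lambda\}$ is uniformly sos.
\end{lemma}

\begin{proof}
Write $f_{j,\lambda}=\sum_{i=1}^rq_{j,\lambda,i}^2$ with $q_{j,\lambda,i}\in U_j$. Each sequence $(q_{j,\lambda,i}(\omega))_j$ is bounded. Let $q_{\lambda,i}(\omega)$ be its limit along one fixed free ultrafilter. Then $f_\lambda=\sum_iq_{\lambda,i}^2$. If we evaluate any $r+1$ of the functions $q_{\lambda,i}$ at any $r+1$ points, we obtain a limit of singular matrices. Hence these functions span a space of dimension at most $r$.
\end{proof}

When the functions are analytic and the limit is a rescaling, the limit space can be identified. Let $N$ be a connected open set, possibly a single point $\R^0$, and let $B\subset\R^m$ be an open ball about the origin. For a nonzero analytic function $u(a,b)$ on $N\times B$, let $\ini(u)$ be the nonzero homogeneous term of lowest degree in its Taylor expansion in $b$. This is a polynomial in $b$ with coefficients analytic in $a$. Let $\ini(U)$ be the span of the functions $\ini(u)$, $u\in U$.

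\begin{lemma}\label{lem:initial}
Let $U$ be a finite-dimensional space of analytic functions on $N\times B$. Then $\dim\ini(U)=\dim U$. If $f$ is a function on $N\times\R^m$ such that $f(a,b/\epsilon)$ belongs to $\Sigma U^2$ for all $\epsilon>0$, then $f\in\Sigma\ini(U)^2$.
\end{lemma}

\begin{proof}
Choose a basis $u_1,\dots,u_r$ of $U$ adapted to the filtration by order of vanishing in $b$, and let $k_i$ be the order of $u_i$. The functions $\ini(u_i)$ then form a basis of $\ini(U)$. The vector $u^\epsilon$ with entries $\epsilon^{-k_i}u_i(a,\epsilon b)$ converges pointwise to the vector $u^0$ with entries $\ini(u_i)$. By hypothesis,
\[
f=(u^\epsilon)^TQ_\epsilon u^\epsilon\quad\text{on }N\times\epsilon^{-1}B,\qquad Q_\epsilon\succeq0.
\]
Choose $r$ points at which the values of $u^0$ are linearly independent, and let $W_\epsilon$ be the matrix whose columns are the values of $u^\epsilon$ there. The positive semidefinite matrix $W_\epsilon^TQ_\epsilon W_\epsilon$ has a fixed diagonal, and $W_\epsilon$ has an invertible limit. So $Q_\epsilon$ stays bounded as $\epsilon\to0$. Any limit point $Q$ satisfies $Q\succeq0$ and $f=(u^0)^TQu^0$.
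\end{proof}

Part (a) of the next proposition is Scheiderer's obstruction~\cite{Sch1}. It does not apply directly to Hessians, because by~\eqref{eq:chain} the point and the direction are transformed by the same matrix. In part (b) we overcome this by rescaling twice.

\begin{proposition}\label{prop:rigid}
Let $f$ be a polynomial on $\R^k$.

\textbf{(a)} If the functions $f((z-c)/\epsilon)$, for $c\in\R^k$ and $\epsilon>0$, are uniformly sos, then $f$ is sos.

\textbf{(b)} For an invertible affine map $\alpha$ of $\R^k$, put
\[
\varphi_\alpha(z,w)=h_{f\circ\alpha}\big(z,(1,w)\big),\qquad z\in\R^k,\ w\in\R^{k-1}.
\]
If the family of all $\varphi_\alpha$ is uniformly sos, then $f$ is sos-convex.
\end{proposition}

\begin{proof}
In both parts, Lemma~\ref{lem:criterion} lets us take $U$ semialgebraic. Semialgebraic functions are analytic on a dense open set, so all functions of $U$ are analytic near some point.

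\textbf{(a)} The family is invariant under translations, so we may take this point to be the origin. Apply Lemma~\ref{lem:initial} with $b=z$ and no variable $a$. The space $\ini(U)$ consists of polynomials.

\textbf{(b)} Call the point $(z_0,w_0)$. Write $z=(z_1,z')$, and let $\beta(z)=z_0+(z_1,z'+z_1w_0)$. By~\eqref{eq:chain},
\[
\varphi_\alpha(\beta(z),w+w_0)=\varphi_{\alpha\circ\beta}(z,w).
\]
This substitution permutes the family, so we may assume $(z_0,w_0)=(0,0)$.

We first rescale the point alone. With $\sigma(z)=z/\epsilon$, we have
\[
\varphi_\alpha(z/\epsilon,w)=\epsilon^2\varphi_{\alpha\circ\sigma}(z,w)\in\Sigma U^2 .
\]
Apply Lemma~\ref{lem:initial} with $a=w$ and $b=z$. For all $z$ and all $w$ near the origin, every $\varphi_\alpha$ then lies in $\Sigma U_1^2$. Here $U_1$ is one finite-dimensional space, independent of $\alpha$, whose elements are polynomials in $z$ with coefficients analytic in $w$.

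Next we rescale the point and the direction together. With $\tau(z)=(z_1,z'/\epsilon)$, we have
\[
\varphi_{\mathrm{id}}(z_1,z'/\epsilon,w/\epsilon)=\varphi_\tau(z,w)\in\Sigma U_1^2 .
\]
Apply Lemma~\ref{lem:initial} with $a=z_1\in\R$ and $b=(z',w)$. The elements of $U_1$ are already polynomial in $z_1$, so $\ini(U_1)$ consists of polynomials in all the variables. Thus $h_f(z,(1,w))=\sum_iq_i(z,w)^2$ with polynomials $q_i$. Leading terms of squares cannot cancel, so each $q_i$ has degree at most one in $w$ and at most $\frac12\deg f-1$ in $z$. Homogenizing in $w$ shows that $f$ is sos-convex.
\end{proof}

\section{Some constructions}\label{sec:constructions}

\subsection{Forms with prescribed second derivatives}

We use a standard compactness fact twice. If $f$ and $g$ are continuous on a compact set, $g\ge0$, and $f>0$ wherever $g=0$, then $f+Mg>0$ for large $M$. We also use the inequality
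\begin{equation}\label{eq:normpower}
h_{\|z\|^d}(z,v)\ge d\,\|z\|^{d-2}\|v\|^2 .
\end{equation}

\begin{lemma}\label{lem:prescribe}
Let $X\ne\PP^{n-1}$ be a set of directions, let $A$ be a quadratic form that is strictly positive on $X$, and let $d\ge4$. There are $p\in C^X_{n,d}$ and $e\in\R^n$ such that $h_p(e,y)=d(d-1)A(y)$ for all $y$.
\end{lemma}

\begin{proof}
The open set $\{A>0\}\subseteq\PP^{n-1}$ contains $X$. It cannot equal $X$, because $\PP^{n-1}$ is connected and $X$ is closed, nonempty and proper. So there is $e\notin X$ with $A(e)=1$. Choose coordinates $x=(t,z)\in\R\times\R^{n-1}$ in which $e=(1,0)$ and $A=t^2+B(z)$. Put
\[
p=p_0+M\|z\|^d,\qquad p_0=t^d+\binom d2t^{d-2}B(z).
\]
Since $d\ge4$, we have $h_p(\pm e,y)=h_{p_0}(\pm e,y)=d(d-1)A(y)$.

Consider unit vectors $x=(t,z)$ and $y=(s,v)$ with $y\in X$. We have $v\ne0$, because $e\notin X$. By~\eqref{eq:normpower}, the contribution of $\|z\|^d$ to $h_p(x,y)$ is nonnegative and can vanish only at $x=\pm e$. There $h_{p_0}(x,y)>0$. Hence $p$ is $X$-convex for large $M$.
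\end{proof}

The second construction is that of~\cite[Theorem 5.10]{AP}, where it is written for three variables. We include the argument for general $n$.

\begin{lemma}\label{lem:integrate}
If $\kappa(n,d)=0$, there is $p\in C_{n,d}$ such that $\partial^2p/\partial x_1^2$ is not sos.
\end{lemma}

\begin{proof}
The pair $(n,d-2)$ is not among the cases~\eqref{eq:hilbert}. Since the sos cone is closed, there is a positive definite form $m$ of degree $d-2$ that is not sos. Write $x=(t,z)$. After rotating and scaling, we may assume that $m$ attains its minimum on the unit sphere at $e_1=(1,0)$, and that this minimum is $1$. Then $m\ge\|x\|^{d-2}$, and so
\[
m=t^{d-2}+t^{d-4}B(z)+(\text{terms of degree at least 3 in }z)
\]
with $B$ positive definite. Let $p_0$ be obtained by integrating each monomial of $m$ twice in $t$, and put $p=p_0+M\|z\|^d$. Then $\partial^2p/\partial t^2=m$, and the Hessian of $p_0$ is positive definite at $\pm e_1$.

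For unit vectors $x$ and $y$, the contribution of $\|z\|^d$ to $h_p(x,y)$ is nonnegative and can vanish only if $x=\pm e_1$ or $y=\pm e_1$. In the first case $h_{p_0}(x,y)>0$ as just noted. In the second, $h_{p_0}(x,y)=m(x)>0$. Hence $p$ is convex for large $M$.
\end{proof}

\subsection{Semidefinite programs for curves of directions}

For $1\times1$ matrices, the next result is dual to Scheiderer's theorem on convex hulls of curves~\cite{Sch2}. Our proof is different. It transfers the matrix to the projective line by a Hermite trace form, a device familiar from the study of real fibered morphisms~\cite{KS}.

\begin{proposition}\label{prop:curve}
Let $X\subseteq\PP^{n-1}$ be closed and semialgebraic, with $\dim X\le1$. Among the symmetric $m\times m$ matrices $A(y)$ of quadratic forms, those with $A(y)\succeq0$ for all $y\in X$ form a shadow.
\end{proposition}

\begin{proof}
Each isolated point of $X$ imposes one linear matrix inequality. Normalize the components of the Zariski closure of the rest. That part of $X$ is then a finite union of images of sets $S\subseteq\Gamma(\R)$, where $\Gamma$ is a smooth, geometrically irreducible projective real curve and $S$ is compact, semialgebraic and without isolated points. It suffices to treat one such $S$. Dividing by $y^Ty$, we view $A$ as a matrix of rational functions on $\Gamma$ with no real poles.

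Fix $\xi_1\in S$. Choose further points $\xi_2,\dots,\xi_N$ in the interior of $S$, so that all $N$ points are distinct and $N$ is at least twice the genus. By Riemann--Roch, the divisor $D=\xi_1+\dots+\xi_N$ is base point free. So there is a real rational function with pole divisor exactly $D$. Its reciprocal $t$ has degree $N$, and its zeros are $\xi_1,\dots,\xi_N$, all simple.

For small $\delta>0$ and $|\tau|\le\delta$, the whole complex fiber $t^{-1}(\tau)$ therefore consists of $N$ distinct real points $\xi_i(\tau)$ close to the $\xi_i$. Those with $i\ge2$ lie in $S$. Again for small $\delta$, the set
\[
J=\{\tau\in[-\delta,\delta]:\xi_1(\tau)\in S\}
\]
is an interval $[a,b]$, and $\xi_1(J)$ is a neighborhood of $\xi_1$ in $S$.

Choose a vector $g=(g_1,\dots,g_N)^T$ of real rational functions on $\Gamma$ with $g_j(\xi_i)=1$ for $i=j$ and $g_j(\xi_i)=0$ otherwise. Shrink $\delta$ so that the vectors $g(\xi_i(\tau))$, $1\le i\le N$, are defined and independent for $|\tau|\le\delta$. Put
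\[
T_A(\tau)=\sum_{i=1}^Ng(\xi_i(\tau))\,g(\xi_i(\tau))^T\otimes A(\xi_i(\tau)).
\]
This matrix is congruent to the block diagonal matrix with blocks $A(\xi_i(\tau))$. Consequently
\begin{equation}\label{eq:sandwich}
A\succeq0\text{ on }S\quad\Longrightarrow\quad T_A\succeq0\text{ on }J\quad\Longrightarrow\quad A\succeq0\text{ on }\xi_1(J).
\end{equation}

The entries of $T_A$ are traces from $\R(\Gamma)$ to $\R(t)$. They are thus rational functions of $\tau$ without poles on $J$, and they depend linearly on $A$. Multiplying by the square of a common denominator that has no zero on $J$, we may assume that they are polynomials of degree at most some $\ell$ independent of $A$. The middle condition in~\eqref{eq:sandwich} then says that the matrix of binary forms
\[
(u^2+v^2)^\ell\;T_A\Big(\frac{au^2+bv^2}{u^2+v^2}\Big)
\]
is positive semidefinite everywhere. By Theorem~\ref{thm:biform}, this condition defines a shadow. Finitely many of the neighborhoods $\xi_1(J)$ cover $S$. By~\eqref{eq:sandwich}, the intersection of the corresponding shadows is the set of all $A$ with $A\succeq0$ on $S$.
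\end{proof}

\section{Characterization of the gap along a set of directions}\label{sec:main}

Recall the threshold $\kappa$ from~\eqref{eq:kappa}, and that $d$ is even.

\begin{theorem}\label{thm:sos}
Let $X\subseteq\PP^{n-1}$ be nonempty and closed. Then $\Sigma C^X_{n,d}=C^X_{n,d}$ if and only if $X$ is small and $\dim X<\kappa(n,d)$.
\end{theorem}

\begin{theorem}\label{thm:sdp}
Let $X\subseteq\PP^{n-1}$ be nonempty, closed and semialgebraic.

\textbf{(a)} There is a shadow $K$ with $C_{n,d}\subseteq K\subseteq C^X_{n,d}$ if and only if $\dim X<\kappa(n,d)$.

\textbf{(b)} If $X$ is a real algebraic set and $d\ge4$, then $C^X_{n,d}$ is a shadow if and only if $\dim X<\kappa(n,d)$.
\end{theorem}

\begin{remark}\label{rmk:poly}{\bf Nonhomogeneous polynomials.}
Homogenization does not preserve convexity, which is why~\cite{AP} treats polynomials and forms separately. It does preserve directional convexity, provided no direction is added. If $\bar p(x,t)=t^dp(x/t)$, then
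\[
h_{\bar p}\big((x,t),(y,0)\big)=t^{d-2}h_p(x/t,y).
\]
So $p$ is $X$-convex, or $X$-sos-convex, exactly when $\bar p$ is, with $X$ placed in the hyperplane $t=0$. Theorems~\ref{thm:sos} and~\ref{thm:sdp}(b) therefore hold for polynomials in $n$ variables of degree at most $d$, with $\kappa(n+1,d)$ in place of $\kappa(n,d)$.
\end{remark}

We prove the two theorems together, starting with the positive statements.

\subsection{Proofs of Theorems~\ref{thm:sos} and~\ref{thm:sdp}: cases where certificates exist}

Let $Y=Y_{n,d}(X)$ be the image of $\PP^{n-1}\times X$ under the map
\[
(x,y)\longmapsto x^{\otimes(d/2-1)}\otimes y .
\]
Quadratic forms on $Y$ are the polynomials that are homogeneous of degree $d-2$ in $x$ and of degree $2$ in $y$. We call these \emph{biforms}. Each $h_p$ is a biform.

\begin{lemma}\label{lem:product}
Let $X$ be small with $\dim X<\kappa(n,d)$. Then $Y$ is small, unless $(n,d,X)=(3,4,\PP^2)$.
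\end{lemma}

\begin{proof}
For $d=2$ we have $Y=X$, so let $d\ge4$. Let $V$ be the Zariski closure of $X$, with components $V_i$ ordered as in~\eqref{eq:join}. Let $W$ be the Veronese image of degree $d/2-1$ of complex projective $(n-1)$-space. The Zariski closure of $Y$ is the Segre product $W\times V$, and $Y$ is its set of real points.

If $\dim X\ge2$, then~\eqref{eq:kappa} leaves only the excluded triple. Otherwise each $V_i$ is a point or a rational normal curve. Since $\kappa>0$, the variety $W$ is a linear space, a rational normal curve or the Veronese surface. So $W\times V_i$ has minimal degree when $V_i$ is a point. If $V_i$ is a curve, then $\kappa>1$, which means $d=4$ or $n=2$. In the first case $W$ is a linear space. In the second, $V_i$ is a line and $W$ is a rational normal curve. Either way, $W\times V_i$ is a rational normal scroll.

The intersection $L$ in~\eqref{eq:join} is both finite and linear, so it is empty or a point. Tensoring with the span of $W$ commutes with intersections of linear subspaces. Hence the two sides of~\eqref{eq:join}, written for the components $W\times V_i$, are $W\times L$ and its linear span. These agree if $L$ is empty. If $L$ is a point, then $V$ has at least two curve components. This forces $n\ge3$ and $d=4$, so $W\times L$ is linear and the two sides agree again.
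\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:sos}]
The triple $(3,4,\PP^2)$ is Theorem~\ref{thm:ABP}. In all other cases $Y$ is small. If $p$ is $X$-convex, then $h_p$ is a nonnegative quadratic form on $Y$. By Theorem~\ref{thm:BSV}, it agrees on $Y$ with a sum of squares of linear forms.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:sdp}]
We first note that $C^X_{n,d}$ itself is a shadow in two situations.

Suppose that $X$ is finite and $\kappa(n,d)>0$. For each $y\in X$, the form $h_p(\cdot,y)$ of degree $d-2$ is nonnegative if and only if it is sos, by Hilbert's theorem. So $C^X_{n,d}$ is a finite intersection of shadows.

Suppose that $d=4$ and $\dim X\le1$. Then $h_p(x,y)=x^TA_p(y)x$, where $A_p$ is a symmetric matrix of quadratic forms depending linearly on $p$. Proposition~\ref{prop:curve} applies.

These two situations cover all cases with $\dim X<\kappa<\infty$. If $\kappa=\infty$, then $C_{n,d}=\Sigma C_{n,d}$ by the preceding proof, and we take $K=C_{n,d}$. This proves sufficiency in (a). For (b), it remains to consider $n\le2$ and $(n,d)=(3,4)$. There, an algebraic set $X$ either is all of $\PP^{n-1}$ or falls under one of the two situations.
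\end{proof}

\subsection{Proofs of Theorems~\ref{thm:sos} and~\ref{thm:sdp}: cases where certificates do not exist}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:sdp}]
Since $C_{n,d}\subseteq C^X_{n,d}$, it is enough to treat (a). Suppose that $\dim X\ge\kappa=\kappa(n,d)$ and that a shadow $K$ as in (a) exists. Apply Lemma~\ref{lem:criterion} to the image of $K$ under $p\mapsto h_p$. It gives a finite-dimensional space $U$ of functions of $x\in\R^n$ and $y\in X$ such that
\begin{equation}\label{eq:uniform}
h_p\in\Sigma U^2\quad\text{for every convex form $p$ of degree $d$}.
\end{equation}
We are free to change coordinates, since the set of convex forms is invariant under invertible linear maps.

\smallskip
\emph{The case $\kappa=0$.} Choose coordinates with $e_1\in X$. Let $p$ be the form of Lemma~\ref{lem:integrate}, and put $m=\partial^2p/\partial x_1^2$. Write $x=(z,t)\in\R^{n-1}\times\R$. For $c\in\R^{n-1}$ and $\epsilon>0$, let $G(z,t)=((z-tc)/\epsilon,\,t)$. The form $p\circ G$ is convex, and
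\[
h_{p\circ G}\big((z,1),e_1\big)=\epsilon^{-2}\,m\big((z-c)/\epsilon,\,1\big).
\]
By~\eqref{eq:uniform} and Proposition~\ref{prop:rigid}(a), the polynomial $m(z,1)$ is sos. Then $m$ is sos, a contradiction.

\smallskip
\emph{The cases $\kappa=1$ and $\kappa=2$.} We first replace $X$ by a tangent space. Being semialgebraic of dimension at least $\kappa$, the set $X$ contains a $C^1$ submanifold of dimension $\kappa$. In suitable coordinates, therefore,
\[
(1,w,\psi(w))\in X\quad\text{for }w\in\R^\kappa,\ \|w\|<\delta,\qquad\text{where }\psi(w)=o(\|w\|)\text{ and }\psi(0)=0.
\]
Let $G_\epsilon=\operatorname{diag}(1,\epsilon,\dots,\epsilon)$. Define $\gamma_\epsilon(w)=(1,\epsilon w,\psi(\epsilon w))$ if $\|\epsilon w\|<\delta$, and $\gamma_\epsilon(w)=e_1$ otherwise. Then $\gamma_\epsilon(w)\in X$ for all $w\in\R^\kappa$. For a convex form $p$, the identity~\eqref{eq:chain} gives
\[
h_{p\circ G_\epsilon^{-1}}\big(G_\epsilon x,\gamma_\epsilon(w)\big)=h_p\big(x,G_\epsilon^{-1}\gamma_\epsilon(w)\big)\ \longrightarrow\ h_p\big(x,(1,w,0)\big)\qquad(\epsilon\to0).
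\]
By~\eqref{eq:uniform}, the left side is a sum of squares of functions $u(G_\epsilon x,\gamma_\epsilon(w))$ with $u\in U$. For each $\epsilon$ these form a space of dimension at most $\dim U$ that does not depend on $p$. By Lemma~\ref{lem:limit}, the family
\begin{equation}\label{eq:tangent}
\big\{\,h_p(x,(1,w,0)):p\in C_{n,d}\,\big\}
\end{equation}
is uniformly sos on $\R^n\times\R^\kappa$.

Put $k=\kappa+1$. By~\eqref{eq:kappa}, the pair $(k,d)$ is $(2,6)$ or $(3,4)$, and $n\ge k+1$. Let $F$ be the form of Theorem~\ref{thm:AP}, and let $f(z)=F(z,1)$. Write $x=(z,t,x'')$ with $z\in\R^k$ and $t\in\R$. For an invertible affine map $\alpha(z)=Gz+c$, the form $p(x)=F(Gz+tc,\,t)$ is convex, and
\[
h_p\big((z,1,0),(1,w,0)\big)=h_{f\circ\alpha}\big(z,(1,w)\big).
\]
So the functions on the right are restrictions of members of~\eqref{eq:tangent}, and they are uniformly sos. By Proposition~\ref{prop:rigid}(b), $f$ is sos-convex. This contradicts Theorem~\ref{thm:AP}.
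\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:sos}]
Assume $\Sigma C^X_{n,d}=C^X_{n,d}$, and suppose that $X$ is not small. Then $X\ne\PP^{n-1}$. Let $A$ be the quadratic form of Lemma~\ref{lem:notsmall}. If $d=2$, then $A$ itself is $X$-convex and not $X$-sos-convex. If $d\ge4$, take $p$ and $e$ from Lemma~\ref{lem:prescribe}. Setting $x=e$ in an sos certificate for $p$ shows that $A$ agrees on $X$ with a positive semidefinite form. Both cases give a contradiction.

Hence $X$ is small, and in particular algebraic. The shadow $\Sigma C^X_{n,d}=C^X_{n,d}$ contains $C_{n,d}$, so Theorem~\ref{thm:sdp}(a) gives $\dim X<\kappa(n,d)$.
\end{proof}

\subsection{Consequences}

The first consequence shows how rarely it matters that $h_p$ comes from a Hessian.

\begin{corollary}\label{cor:once}
Let $X$ be a set of directions, and let $(n,d,X)\ne(3,4,\PP^2)$. The following are equivalent.

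\textbf{(a)} $\Sigma C^X_{n,d}=C^X_{n,d}$.

\textbf{(b)} $Y_{n,d}(X)$ is small.

\textbf{(c)} Every biform that is nonnegative for $x\in\R^n$, $y\in X$ agrees there with a sum of squares of forms of bidegree $(d/2-1,1)$.

For the excluded triple, (a) holds while (b) and (c) fail.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:sos} and Lemma~\ref{lem:product} show that (a) implies (b). Theorem~\ref{thm:BSV} shows that (b) implies (c), and (c) plainly implies (a). For the excluded triple, (a) is Theorem~\ref{thm:ABP}. Choi's biquadratic form~\cite{Choi} violates (c), and hence (b).
\end{proof}

Next let $X$ be the set of $r\times s$ matrices of rank one, so that $X$-convexity is rank-one convexity. For finite-valued functions of a matrix, one has the classical chain~\cite{Dac}
\[
\text{convex}\ \Longrightarrow\ \text{polyconvex}\ \Longrightarrow\ \text{quasiconvex (in Morrey's sense)}\ \Longrightarrow\ \text{rank-one convex}.
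\]

\begin{corollary}\label{cor:rankone}
Let $r,s\ge2$ and let $d\ge4$ be even. Every shadow consisting of rank-one convex forms of degree $d$ on $r\times s$ matrices omits some convex form. In particular, the polyconvex, the quasiconvex and the rank-one convex forms of degree $d$ are not shadows.
\end{corollary}

\begin{proof}
Here $n=rs\ge4$ and $\dim X=r+s-2\ge2\ge\kappa(n,d)$. Apply Theorem~\ref{thm:sdp}(a).
\end{proof}

Thus Terpstra's theorem for matrices with two rows has no extension to quartics by any semidefinite program. Three further cases can be read off from the main theorems and Remark~\ref{rmk:poly}.

\begin{itemize}
\item \emph{Convexity in each of two or more blocks of variables.} The set $X$ is a union of independent linear spaces, so it is small. For polynomials, the sos relaxation is exact if and only if $d=2$, or $d=4$ and no block has more than two variables, or $d=6$ and there are just two blocks of one variable each.

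\item \emph{Directions on a real rational normal curve spanning $\R^n$, $n\ge3$.} For $n=3$ this is rank-one convexity on symmetric $2\times2$ matrices. For forms and for polynomials, the sos relaxation is exact if and only if $d\le4$, whatever the value of $n$.

\item \emph{Directions on a smooth real plane cubic.} The sos relaxation fails in every even degree, because $X$ is not small. Nevertheless, the $X$-convex quartics form a shadow.
\end{itemize}

\section{Concluding remarks and an open problem}\label{sec:conclusion}

Corollary~\ref{cor:once} gives a partial answer to the question of Ahmadi and Parrilo about a common cause. For every set of directions, exactness of the sos relaxation is decided by the geometric condition that underlies Hilbert's theorem, applied to the product $Y_{n,d}(X)$. For nonhomogeneous polynomials this rule has no exception, since by Remark~\ref{rmk:poly} their directions lie in a hyperplane. For forms it has exactly one. We have shown that convex ternary quartics are the only exception, but we have not explained why they are one. Our results also do not determine the least number of variables in which a convex form can fail to be sos, a problem raised in~\cite{AP}; see~\cite{MW} for recent progress.

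The exceptional case suggests an open problem. For a quartic form, $h_p(x,y)=h_p(y,x)$. So $p$ is $X$-convex exactly when its Hessian is positive semidefinite at the points of $X$. Let $X$ be a proper closed semialgebraic subset of $\PP^2$ of dimension two, such as a disc. \emph{Is $C^X_{3,4}$ a spectrahedral shadow?} Theorem~\ref{thm:sos} shows that this cone is larger than $\Sigma C^X_{3,4}$. Theorem~\ref{thm:sdp}(a) shows that no argument using only globally convex forms can give a negative answer.

\end{document}
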